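# THE PRICE OF A CONDITIONAL REGRET GUARANTEE IN RANDOM EFFECT BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An algorithm for a random effect stochastic multi-armed bandit (SMAB) can be judged in two ways. Bayes regret averages over the random effects, and conditional regret fixes them at their realized values. We ask whether one algorithm can be optimal for both, and whether arm-dependent noise changes the answer. We determine, up to universal constants, the smallest Bayes regret compatible with a given bound on worst-case conditional regret. The result covers every exchangeable distribution of the effects and every set of known noise variances. It is attained by a simple guard that can be attached to any algorithm. For normal effects with $K$ arms and arm-independent noise, both criteria can be met within a factor of order $(\log K/\log\log K)^{1/3}$. With arm-dependent noise the factor is $(K\log K)^{1/3}$, and with multivariate rewards over $n$ rounds it is $(n/K)^{1/3}$. None of these orders can be improved.

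## 1 INTRODUCTION

Treatments, test items and products are often measured with very different precision. If their mean outcomes come from a common population, then any given one is unlikely to be the best, and a very noisy one may not be worth investigating. This reasoning is sound on average over populations. A hospital, however, faces one realized set of treatments, and its noisiest treatment may be its best.

Both viewpoints appear in work on random effect bandits. Zhu & Kveton (2022) introduced the model and bounded Bayes regret. Anonymous (n.d.) proposed the h-likelihood algorithm ReUCBHL for arm-dependent noise, and evaluated it by regret conditional on the realized effects. That paper changes the noise model and the criterion together, which suggests a question. *How much Bayes regret must be given up for a guarantee on conditional regret, and how does the amount depend on the noise variances?*

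We answer this question at finite horizons, with no logarithmic gaps. A change of measure shows that a conditional guarantee forces a certain amount of regret at every realization (Theorem 1). Our main result is that this amount is also sufficient, whatever algorithm one starts from (Theorem 2 and Corollary 1). For normal effects, the two criteria nearly agree under arm-independent noise and can be polynomially far apart under arm-dependent noise (Theorem 3). Theorem 4 treats multivariate rewards. All proofs are in the appendices.

## 2 Formulation of Bandit Model

There are $K\ge2$ arms and $n\ge2K$ rounds. The letters $c,C,C_0,C_1$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide only such constants.

### 2.1 Random effect SMAB

Pulling arm $k$ in round $t$ gives

$$r_{k,t}=\mu_k+e_{k,t},\qquad \mu_k=\mu_0+\delta_k,\qquad e_{k,t}\sim\mathcal N(0,\sigma_k^2). \tag{1}$$

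The errors are independent of each other and of the effects. By *normal effects* we mean independent $\delta_k\sim\mathcal N(0,\sigma_0^2)$. More generally, $\mu=(\mu_1,\dots,\mu_K)$ may have any integrable exchangeable distribution. This includes uniform effects and hierarchical models with random $\mu_0$ and $\sigma_0$. Put

$$V=\sum_k\sigma_k^2,\qquad \mu^*=\max_k\mu_k,\qquad \Delta_k=\mu^*-\mu_k .$$

The horizon and the variances $\sigma_k^2>0$ are known. Every algorithm begins, as ReUCBHL does, by pulling each arm once.

### 2.2 Conditional regret and Bayes regret

Let $n_k$ be the total number of pulls of arm $k$. An algorithm $\pi$ has conditional regret $R_n(\pi;\mu)=\sum_k\Delta_kE_\mu(n_k)$. Its Bayes regret, and its worst-case conditional regret after the initial pulls, are

$$B_n(\pi)=E\{R_n(\pi;\mu)\},\qquad W_n(\pi)=\sup_{\mu\in\mathbb R^K}\Big\{R_n(\pi;\mu)-\sum_k\Delta_k\Big\}.$$

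Let $B_n^*$ and $W_n^*$ be their infima over $\pi$. We study the *frontier* and the *price*,

$$F_n(W)=\inf\{B_n(\pi):W_n(\pi)\le W\},\qquad P_n=\inf_\pi\max\Big\{\frac{B_n(\pi)}{B_n^*},\frac{W_n(\pi)}{W_n^*}\Big\}.$$

### 2.3 Conditional regret under shrinkage

A conditional guarantee does not come automatically with a random effect index. For known parameters, Appendix B of Anonymous (n.d.) analyzes the index

$$\mu_0+w(\bar r_k-\mu_0)+w\sigma_k\sqrt{2\log(t)/s},\qquad w=\sigma_0^2/(\sigma_0^2+\sigma_k^2/s),$$

for an arm with $s$ pulls. Take $K=2$, $\mu_0=0$, $\sigma_0=1$, $(\sigma_1,\sigma_2)=(n^{-1},n^{1/4})$ and $\mu=(1/2,1)$. With probability tending to one, the first index always exceeds $1/4$, while the second remains $O(n^{-1/4}\sqrt{\log n})$. The conditional regret is therefore $(1/2-o(1))n$.

Theorem 1 of that paper would give $O(n^{3/4}\sqrt{\log n})$. Its proof sums the bias of the optimal arm only over the pulls of that arm. We do not use that theorem.

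## 3 Conditional guarantees with arm-dependent noise

### 3.1 Lower bound

For $\epsilon>0$ define

$$\psi_\epsilon(x)=\frac1x\log\Big(1+\frac{x^2}{\epsilon^2}\Big)\quad(x>0),\qquad\psi_\epsilon(0)=0 .$$

**Theorem 1.** *Under model (1), $W_n^*\ge\sqrt{nV}/22$. If $W_n(\pi)\le n\epsilon$, then for every $\mu$,*

$$R_n(\pi;\mu)\ge c\sum_k\sigma_k^2\psi_\epsilon(\Delta_k).$$

### 3.2 Guarded Algorithm

Let $\pi$ be any algorithm, for example ReUCBHL with estimated parameters. Choose $\epsilon\ge\sqrt{V/n}$ and $\eta\in(0,1]$, and give $\pi$ a credit $H=n\epsilon/\eta$. The *guard* and $\pi$ keep separate data.

When the guard holds $s$ rewards of arm $k$, with average $\bar r_k$, that arm has index

$$U_k=\bar r_k+c_k(s),\qquad c_k(s)=\sigma_k\sqrt{\frac8s\log_+\frac{\sigma_k^2}{s\epsilon^2}}, \tag{2}$$

where $\log_+=\max(\log,0)$. When $\pi$ has received $y_1,\dots,y_{s-1}$ and proposes arm $a_s$, it has index

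$$U_0=(H+y_1+\dots+y_{s-1}+r^0_{a_s})/s, \tag{3}$$

where $r_k^0$ is the guard's first reward from arm $k$. Table 1 gives the algorithm. The guard uses no information about the distribution of the effects.

| |
|---|
| Pull each arm once and give these rewards to the guard |
| Start $\pi$ with an empty history |
| **for** $t=K+1,\dots,n$ **do** |
| &emsp;**if** $U_0\ge\max_{k\in[K]}U_k$, pull the arm proposed by $\pi$ and give the reward to $\pi$ |
| &emsp;**else** pull $\arg\max_{k\in[K]}U_k$, give the reward to the guard, and keep $\pi$ paused |
| **end for** |

Table 1: The guarded algorithm $\tilde\pi$

**Theorem 2.** *Under model (1), $W_n(\tilde\pi)\le H+Cn\epsilon$ for every $\pi$. Moreover, for every $\mu$,*

$$R_n(\tilde\pi;\mu)\le(1+C\eta)R_n(\pi;\mu)+\sum_k\Delta_k+C\,\Gamma(\mu).$$

*Here $\Gamma$ does not depend on $\pi$. It and its average $\bar\Gamma$ over the $K!$ permutations of $\mu$ satisfy*

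$$\Gamma(\mu)\lesssim\max_j\sigma_j^2\sum_k\psi_\epsilon(\Delta_k),\qquad \bar\Gamma(\mu)\lesssim\frac VK\sum_k\psi_\epsilon(\Delta_k).$$

Fix $C_0\ge1$ such that $W_n(\tilde\pi)\le C_0n\epsilon$ when $\eta=1$. Then $\sqrt{nV}/22\le W_n^*\le C_0\sqrt{nV}$, and the two theorems determine the frontier.

**Corollary 1.** *For every integrable exchangeable distribution of $\mu$ and every $W\ge C_0\sqrt{nV}$,*

$$F_n(W)\asymp B_n^*+V\,E\{\psi_{W/n}(\Delta_1)\}. \tag{4}$$

With arm-independent noise, the $\psi$ terms in Theorems 1 and 2 match at each realization, so exchangeability is unnecessary. With arm-dependent noise they need not match without it (see Appendix B).

### 3.3 Related Works

- Restricted Bayes rules (Hodges & Lehmann, 1952; Efron & Morris, 1971): these minimize Bayes risk subject to a bound on maximum risk. Koenker & Gu (2026) revisit them for empirical Bayes. The frontier $F_n$ is the bandit version of this criterion.
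- Unbalanced MOSS (Lattimore, 2015): this attains the frontier of worst-case regrets against fixed arms. With unit variances, a guarantee $W$ costs order $nK/W$ against a favored arm. Index (2) is a variance-scaled MOSS index (Audibert & Bubeck, 2009), and Lemma 1(i)–(iii) adapts Lattimore's analysis.
- Combining algorithms (Cutkosky et al., 2020; Arora et al., 2021): treating an algorithm as an arm with its own upper confidence index is their idea. Their gap-dependent guarantees assume regret bounds for base algorithms and have overheads of at least $\log n/\Delta$.
- Bayes regret (Lai, 1987; Atsidakou et al., 2023; Saha & Kveton, 2023): these works give, respectively, the asymptotic order $\log^2n$, finite-time logarithmic bounds and variance-dependent bounds. They impose no worst-case constraint.
- Lower bounds (Lai & Robbins, 1985; Garivier et al., 2019): Theorem 1 is a direct application of their change-of-measure method.

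The second and third items are closest to Theorem 2. That theorem uses one copy of an arbitrary algorithm, assumes no regret bound for it, and preserves its actual expected regret. Since $\psi_\epsilon\le1/\epsilon$, the last term of (4) is at most the gap-free cost $nV/W$, and it is often far smaller. The main difficulty is to obtain the average variance $V/K$ in place of the largest variance, because a noisy arm chosen by $\pi$ can trigger the guard by accident. We handle this with a monotonicity property of index rules.

### 3.4 The price for normal effects

Put $L=1+\log K$. For normal effects, the expectation in (4) is explicit:

$$E\{\psi_\epsilon(\Delta_1)\}\asymp\frac1{\sigma_0\sqrt L}\log\Big(1+\frac{L\sigma_0^2}{\epsilon^2}\Big)+\frac{\sqrt L}{\sigma_0K}\log^2\Big(1+\frac{\sigma_0}{\epsilon\sqrt L}\Big). \tag{5}$$

**Theorem 3.** *For normal effects, (5) holds. Taking suprema over $n$, $\sigma_0$ and the noise variances, we also have the following.*

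*i) Arm-independent case: if $\sigma_1=\dots=\sigma_K$, then $\sup P_n\asymp(L/\log L)^{1/3}$.*

*ii) Arm-dependent case: $\sup P_n\asymp(KL)^{1/3}$. More precisely, for every $\alpha\ge C_0$,*

$$\sup\frac{F_n(\alpha\sqrt{nV})}{B_n^*}\asymp1+\frac{KL}{\alpha^2}.$$

The extreme case in ii) has a single noisy arm. That arm is optimal with probability $1/K$, so ignoring it costs little on average. A conditional guarantee requires testing it.

The proof also shows when the conflict is mild. The price is bounded once $n\sigma_0^2\ge K^2V$. It is $O(L^{1/3})$ whenever at least half of the arms have $\sigma_k^2\ge V/(2K)$. The latter condition holds for the variances $\sigma_k^2\propto k$ and $\sigma_k^2\propto\log(k+1)$ in the experiments of Anonymous (n.d.).

## 4 MULTIVARIATE SMAB

### 4.1 Random intercept model

Lee et al. (2024) and Anonymous (n.d.) also consider vector rewards. We take their random intercept setting with an arbitrary positive definite covariance matrix:

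$$\mathbf r_{k,t}=\beta\mathbf 1_m+\boldsymbol\delta_k+\mathbf e_{k,t},\qquad \boldsymbol\delta_k\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_0),\qquad \mathbf e_{k,t}\sim\mathcal N(\mathbf 0,m\sigma_k^2\mathbf I_m). \tag{6}$$

The objective is the average coordinate. Its mean is $\mu_k=\beta+\mathbf 1_m^T\boldsymbol\delta_k/m$ and its noise variance is $\sigma_k^2$. The supremum in $W_n$ now runs over all realized vectors. In Table 1, $\pi$ observes whole vectors, while (2) and (3) use their average coordinates.

### 4.2 The price with correlated rewards

**Theorem 4.** *Theorems 1 and 2 and Corollary 1 hold under model (6). For every $m\ge2$, $K\ge2$, $n\ge2K$ and all noise variances,*

$$\sup_{\boldsymbol\Sigma_0}P_n\asymp(n/K)^{1/3}.$$

The price is thus unbounded even for two arms with equal noise. Under the model, a contrast between coordinates can reveal an arm's mean almost immediately. A conditional guarantee must also cover realizations in which that contrast is misleading.

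## 5 Conclusion

A conditional guarantee $W$ changes the optimal Bayes regret to the order $B_n^*+V\,E\{\psi_{W/n}(\Delta_1)\}$, and one guard attains this for all exchangeable effects. For scalar normal effects with arm-independent noise, the choice between the two criteria matters little. With arm-dependent noise or correlated rewards, it can matter by a polynomial factor. The upper bounds assume a known horizon and known noise variances, and the constants are not optimized. Unknown variances and time-varying contexts are not covered.

## References

Anonymous. Random effect bandits using h-likelihood procedure. Manuscript under review, n.d.

R. Arora, T. V. Marinov, and M. Mohri. Corralling stochastic bandit algorithms. In *AISTATS*, 2021.

A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, and S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. In *NeurIPS*, 2023.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

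A. Cutkosky, A. Das, and M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.

B. Efron and C. Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part I. *Journal of the American Statistical Association*, 66:807–815, 1971.

A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44:377–399, 2019.

J. L. Hodges and E. L. Lehmann. The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics*, 23:396–407, 1952.

R. Koenker and J. Gu. Robustifying empirical Bayes. arXiv:2603.00704, 2026.

T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15:1091–1114, 1987.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.

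T. Lattimore. The Pareto regret frontier for bandits. In *NeurIPS*, 2015.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

K. Lee, M. C. Paik, M.-h. Oh, and G.-S. Kim. Mixed-effects contextual bandits. In *AAAI*, 2024.

A. Saha and B. Kveton. Only pay for what is uncertain: Variance-adaptive Thompson sampling. arXiv:2303.09033, 2023.

R. Zhu and B. Kveton. Random effect bandits. In *AISTATS*, 2022.

## APPENDIX A

**The function $\psi$.** Write $\psi=\psi_\epsilon$. The function $x\psi(x)$ increases, $\psi(x)/x$ decreases, and $\psi_{\epsilon/a}\le a^2\psi$ for $a\ge1$. Also,

$$\min\Big(\frac x{\epsilon^2},\frac1x\Big)\lesssim\psi(x)\le\min\Big(\frac x{\epsilon^2},\frac1\epsilon\Big),\qquad \psi(x)\asymp\frac{x\log(e+x/\epsilon)}{(x+\epsilon)^2}. \tag{7}$$

**Change of measure.** Suppose $\mu$ and $\mu'$ differ only in coordinate $k$, by $d$. The Kullback–Leibler divergence between the laws of the history is $u=d^2E_\mu(n_k)/(2\sigma_k^2)$ (Lattimore & Szepesvári, 2020, Lemma 15.1). Let an event, possibly involving independent randomization, have probabilities $p$ under $\mu$ and $p'$ under $\mu'$. Then

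$$p\log(1/p')-\log2\le u,\qquad p+1-p'\ge e^{-u}/2,\qquad p'\le2p+2u. \tag{8}$$

The first inequality follows from data processing, and the second is the Bretagnolle–Huber inequality. The third follows from the Hellinger bound $(\sqrt p-\sqrt{p'})^2\le u$.

**The guard alone.** Fix $\mu$ and run the guard for $n$ rounds without $\pi$. Let $T_k$ count its pulls of arm $k$ after the first. Let $\bar e_{k,s}$ be the average of the first $s$ errors of that arm. Define

$$D_k=\max_{s\le n}\{-\bar e_{k,s}-c_k(s)\}_+,\qquad N_k=\#\{s\ge1:\bar e_{k,s}+c_k(s)\ge(\Delta_k+\epsilon)/4\}.$$

For $\Delta_k>0$, let $S_k=\{i:\Delta_i\le\Delta_k/4\}$. This set contains an optimal arm, denoted by $*$, and does not contain $k$.

**Lemma 1.**

*(i) $\Pr(D_k\ge x)\le C_1(\epsilon/x)^4$ for $x>0$. In particular, $E(D_k)\lesssim\epsilon$.*

*(ii) $\Delta_kE(N_k)\lesssim\sigma_k^2\psi(\Delta_k)$.*

*(iii) If $\Delta_k\ge\epsilon$ and $T_k>N_k$, then $D_i\ge\Delta_k/4$ for all $i\in S_k$.*

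*(iv) $E_\mu(T_k)$ is nondecreasing in $\mu_k$ and nonincreasing in every other mean.*

*Proof.* (i) Suppose $-\bar e_{k,s}-c_k(s)\ge x$ for some $2^j\le s<2^{j+1}$. Then

$$-s\bar e_{k,s}\ge2^jx+\sigma_k\sqrt{8\cdot2^j\log_+\{\sigma_k^2/(2^{j+1}\epsilon^2)\}}.$$

Put $z_j=2^jx^2/(4\sigma_k^2)$. The Gaussian maximal inequality bounds the probability of this event by

$$e^{-z_j}(2^{j+1}\epsilon^2/\sigma_k^2)^2=64z_j^2e^{-z_j}(\epsilon/x)^4.$$

The sum of $z_j^2e^{-z_j}$ over a dyadic sequence is universally bounded.

(ii) Put $x=(\Delta_k+\epsilon)/4$. If $s\ge\sigma_k^2/x^2$ and $c_k(s)\ge x/2$, then $s\le32\sigma_k^2x^{-2}\log_+(x^2/\epsilon^2)$. Also, $\sum_{s\ge1}\Pr(\bar e_{k,s}\ge x/2)\le8\sigma_k^2/x^2$. Hence $E(N_k)\le\sigma_k^2x^{-2}\{9+32\log_+(x^2/\epsilon^2)\}$. Now use (7).

(iii) Some pull of $k$ occurs with $U_k<\mu_k+\Delta_k/2$. At that time, every $i\in S_k$ has $U_i\le U_k<\mu_i-\Delta_k/4$.

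(iv) Fix the errors. Indices of different arms are almost surely distinct. Let $u_k(s)$ be the minimum of the first $s$ index values of arm $k$.

We claim that the chosen arm always has the largest running minimum, and that every other index equals its running minimum. This holds after the initial pulls. If a pull produces a new minimum, all indices equal their running minima, so the claim holds again. Otherwise the running minima are unchanged and the same arm is chosen again.

Thus $T_k$ is the number of entries of arm $k$ among the $n-K$ largest of the values $u_j(s)$. Changing $\mu_j$ shifts every entry of arm $j$ by the same amount, which proves (iv). ∎

**Normal extremes.** Put $b=\sqrt L$ and $g=1/b$. Let $\phi,\Phi,\bar\Phi$ be the standard normal density, distribution function and tail. Define $q$ by $\bar\Phi(q(y))=e^{-y}$. Mills' inequalities give, for $y\ge1$,

$$q(y)\asymp\sqrt y,\qquad q'(y)=\bar\Phi(q(y))/\phi(q(y))\asymp1/\sqrt y.$$

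**Lemma 2.** *Let $X$ be standard normal, and let $M$ be the maximum of $K-1$ further independent standard normals. Put $I=[q(L),q(L+1)]$.*

*(i) $\Pr(M\in I)\gtrsim1$. If $M\in I$, then $M\asymp b$ and $\phi(x)\gtrsim b/K$ whenever $|x-M|\le2g$.*

*(ii) The density of $M-X$ is $\asymp b/K$ on $[0,g]$.*

*(iii) $\Pr(M\le b)\lesssim K^{-3}$, $\Pr(M-X\le b/2)\lesssim1/L$ and $E(M-X)_+\lesssim b$.*

*(iv) $E(X-M)_+\lesssim g/K$.*

*Proof.* (i) The probability is $(1-e^{-2}/K)^{K-1}-(1-e^{-1}/K)^{K-1}$, which is positive and has a positive limit. On $I$ we have $M\asymp b$, $\phi(M)\asymp b/K$ and $\phi(x)/\phi(M)\ge e^{-2gM-2g^2}\gtrsim1$.

(ii) The density at $x$ is $E\phi(M-x)$, so (i) gives the lower bound. For $0\le x\le g$,

$$\phi(y-x)\le\phi(y)e^{gy_+}\lesssim(1+y_+)\bar\Phi(y)e^{gy_+}\le b\,\bar\Phi(y)e^{2gy_+}.$$

The second largest of $K$ standard normals, say $Z$, has density $K(K-1)\Phi^{K-2}\bar\Phi\phi$. Hence $E\phi(M-x)\lesssim(b/K)Ee^{2gZ_+}$. By Jensen's inequality,

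$$Ee^{2gZ_+}\le(Ee^{2bZ_+})^{1/L}\le(1+Ke^{2L})^{1/L}\le e^3.$$

(iii) We have $\Pr(M\le b)\le e^{-(K-1)\bar\Phi(b)}\le e^{-c\sqrt K/b}$ and $\Pr(X\ge b/2)\le e^{-L/8}$. Also, $E(M-X)_+=E\max(M,X)\le\sqrt{2\log K}$.

(iv) The expectation equals $\int\bar\Phi\,\Phi^{K-1}$. On $[b,\infty)$ we have $\bar\Phi\le g\phi$, so this part is at most $g/K$. The remaining part is at most $(b+1)\Phi(b)^{K-2}\lesssim bK^{-3}\le g/K$. ∎

## APPENDIX B

**Proof of Theorem 1.**

Suppose $W_n(\pi)\le n\epsilon$. Let $A$ be the arm pulled in a uniformly random round among $K+1,\dots,n$. Under every mean vector, $E(\Delta_A)\le2\epsilon$.

Let $\mu'$ differ from $\mu$ by $d$ in coordinate $k$. Suppose an event has probability at least $1/2$ under $\mu$, and on it the gap of $A$ under $\mu'$ is at least $h\ge8\epsilon$. Its probability under $\mu'$ is at most $2\epsilon/h$. The first inequality in (8) gives

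$$E_\mu(n_k)\ge\sigma_k^2d^{-2}\log\{h/(8\epsilon)\}. \tag{9}$$

First take $\mu=0$ and $h=8e\epsilon$. If $\Pr_\mu(A=k)\le1/2$, use $\mu_k'=h$ and the event $\{A\ne k\}$. Otherwise use $\mu_k'=-h$ and $\{A=k\}$. Summing (9) over $k$ gives $n\ge V/(22\epsilon)^2$, which is the first claim.

Now take any $\mu$. If $\Pr_\mu(A=k)\le1/2$, use $h=8(\Delta_k+e\epsilon)$, $\mu_k'=\mu^*+h$ and $\{A\ne k\}$. This gives

$$E_\mu(n_k)\ge\frac{\sigma_k^2\log(e+\Delta_k/\epsilon)}{22^2(\Delta_k+\epsilon)^2}.$$

Otherwise $E_\mu(n_k)\ge n/4\gtrsim\sigma_k^2/\epsilon^2$, by the first claim. In both cases (7) yields $\Delta_kE_\mu(n_k)\gtrsim\sigma_k^2\psi(\Delta_k)$. ∎

**Proof of Theorem 2.**

Fix $\mu$. Generate independently an $n$-round run $(a_s,y_s)$ of $\pi$ and an $n$-round run of the guard alone. The algorithm $\tilde\pi$ can be realized by interleaving initial segments of these runs. Put

$$G_s=\sum_{i\le s}\Delta_{a_i},\qquad Y=\max_{s\le n}\Big|\sum_{i\le s}(y_i-\mu_{a_i})\Big|,\qquad \xi=\max_k|r_k^0-\mu_k|,\qquad Q=\sum_k\Delta_kT_k.$$

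Write $R=E(G_n)=R_n(\pi;\mu)$. At the $s$th proposal of $\pi$, (3) gives

$$|s(U_0-\mu^*)-(H-G_s)|\le Y+\xi. \tag{10}$$

*Step 1: worst-case regret.* By Lemma 1(iii), $Q\le n\epsilon+\sum_k\Delta_kN_k+4nD_*$. Lemma 1(i)–(ii) and (7) then give

$$E(Q)\lesssim n\epsilon+V/\epsilon\le2n\epsilon. \tag{11}$$

Suppose the last accepted proposal is the $s$th. At that time $U_0\ge U_*\ge\mu^*-D_*$, so (10) gives $G_s\le H+Y+\xi+nD_*$. Doob's inequality gives $E(Y)\le2\sqrt{nV}\le2n\epsilon$, and $E(\xi)\le\sqrt V$. The regret after the initial pulls is at most $G_s+Q$. Hence $W_n(\tilde\pi)\le H+Cn\epsilon$.

*Step 2: comparison with $\pi$.* Suppose $G_n$, $Y$ and $\xi$ are all at most $H/4$. Then (10) shows that $U_0\ge\mu^*+\epsilon/4$ throughout, so the guard pulls arm $k$ at most $N_k$ more times. Therefore

$$R_n(\tilde\pi;\mu)\le\sum_k\Delta_k+R+\sum_k\Delta_kE(N_k)+E\big[Q\,(1_{G_n>H/4}+1_{Y>H/4}+1_{\xi>H/4})\big]. \tag{12}$$

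We bound the three indicator terms in turn. From here on, sums over $k$ are restricted to $\Delta_k>0$.

The variables $Q$ and $G_n$ are independent. By Markov's inequality and (11), the first term is at most $4R\,E(Q)/H\lesssim\eta R$.

Let $\ell_i$ be the expected number of pulls of arm $i$ in the run of $\pi$. By independence and the martingale maximal inequality, the second term is at most

$$\frac{16}{H^2}\sum_{i,k}\sigma_i^2\ell_i\,\Delta_kE(T_k).$$

Pairs with $i\notin S_k$ have $\Delta_k<4\Delta_i$, so they contribute at most $64nVR/H^2\le64\eta^2R$. Put $v_k=\max_{i\in S_k}\sigma_i^2$. The remaining pairs contribute at most $16\sum_k\gamma_k$, where

$$\gamma_k=\frac{\Delta_kv_kE(T_k)}{n\epsilon^2}.$$

For the third term, put $p_k=\min\{1,C_1(4\epsilon/\Delta_k)^4\}$, taking $C_1\ge1$. By Lemma 1(i) and (iii), $\Pr(T_k>N_k)\le p_k$. Since $E(\xi^4)\le3V^2$, we have $\Pr(\xi>H/4)^{1/2}\lesssim V/(n\epsilon)^2$. By the Cauchy–Schwarz inequality and (7), the third term is at most

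$$\sum_k\Delta_kE(N_k)+C\sum_k\frac{V\Delta_k\sqrt{p_k}}{n\epsilon^2}\lesssim\sum_k\Big(\sigma_k^2+\frac Vn\Big)\psi(\Delta_k).$$

Thus (12) gives the stated comparison, with

$$\Gamma(\mu)=\sum_k\{(\sigma_k^2+V/n)\psi(\Delta_k)+\gamma_k\}.$$

*Step 3: bounds on $\Gamma$.* Since $n\ge K$, only the terms $\gamma_k$ need attention. Let $\rho$ be a uniform random permutation, and assign the value $\mu_i$ to arm $\rho(i)$. The gaps and the sets $S_k$, indexed by these values, do not depend on $\rho$. Write $E_\rho$ for the average, so that $E_\rho(\sigma^2_{\rho(i)})=V/K$. Fix $k$ and put $J=|S_k|\ge1$.

Suppose $p_k\le1/2$, so that $\Delta_k\ge\epsilon$. The $D_i$ are independent, so Lemma 1 gives $E(T_k)\le E(N_k)+np_k^J$. Since $v_k\le n\epsilon^2$,

$$\gamma_k\le C\sigma_k^2\psi(\Delta_k)+v_kp_k^J\Delta_k/\epsilon^2.$$

Here $p_k\Delta_k/\epsilon^2\lesssim1/\Delta_k\lesssim\psi(\Delta_k)$, which gives the pointwise bound. The averaged bound follows from $E_\rho(v_k)\le JV/K$ and $Jp_k^{J-1}\le1$.

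Suppose instead that $p_k>1/2$. Then $\Delta_k\lesssim\epsilon$, so $\Delta_k/\epsilon^2\lesssim\psi(\Delta_k)$. The pointwise bound follows from $T_k\le n$.

For the averaged bound, let $t_j(\rho)$ be the expectation of $T_{\rho(j)}$ under the assignment $\rho$. Take distinct $i,j\in S_k$, and let $\rho'$ exchange $\rho(j)$ and $\rho(k)$. This raises the mean of arm $\rho(k)$, lowers that of arm $\rho(j)$, and leaves $\rho(i)$ unchanged. Lemma 1(iv) gives $t_k(\rho)\le t_j(\rho')$, and hence

$$E_\rho(\sigma^2_{\rho(i)}t_k)\le E_\rho(\sigma^2_{\rho(i)}t_j).$$

Sum this over the $J$ indices $j\in(S_k\setminus\{i\})\cup\{k\}$ and use $\sum_jt_j\le n$. We obtain $J\,E_\rho(\sigma^2_{\rho(i)}t_k)\le nV/K$. Summing over $i\in S_k$ gives $E_\rho(v_kt_k)\le nV/K$. Thus $E_\rho(\gamma_k)\le(V/K)\Delta_k/\epsilon^2\lesssim(V/K)\psi(\Delta_k)$. ∎

**Proof of Corollary 1.**

The lower bound follows from $F_n(W)\ge B_n^*$ and Theorem 1. For the upper bound, apply Theorem 2 with $\eta=1$ and $\epsilon=W/(C_0n)$. Exchangeability gives $E\Gamma=E\bar\Gamma$. Use $\sum_k\Delta_k\le R_n(\pi;\mu)$ and $\psi_\epsilon\le C_0^2\psi_{W/n}$, and take the infimum over $\pi$. ∎

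*Why exchangeability is needed.* Take $K=2$, $(\sigma_1,\sigma_2)=(1,1/n)$ and $\epsilon=C_0\sqrt{V/n}$. Let $\mu=(\epsilon,0)$ be deterministic. Both $B_n^*$ and the bound in Theorem 1 tend to zero. Under $(-4\epsilon,0)$, however, $W_n(\pi)\le n\epsilon$ forces $\Pr(A=2)\ge1/2$. The divergence from that instance to $\mu$ is bounded, so (8) gives $\Pr_\mu(A=2)\gtrsim1$. Hence $F_n(n\epsilon)\gtrsim\sqrt n$.

**Proof of Theorem 3.**

By translation and scaling, take $\mu_0=0$ and $\sigma_0=1$.

*Step 1: formula (5).* The gap $\Delta_1$ has the law of $(M-X)_+$. By Lemma 2(ii), the range $(0,g]$ contributes to $E\psi(\Delta_1)$ an amount of order

$$\frac bK\int_0^g\psi(x)\,dx\asymp\frac bK\log^2(1+g/\epsilon).$$

For $g<x\le b/2$ we have $\psi(x)\le L\psi(b)$. For $x>b/2$ we have $\psi(x)\le(2+x/b)\psi(b)$. By Lemma 2(iii), these ranges contribute $O(\psi(b))$. Finally, the event $\{M\in I,\ -1\le X\le0\}$ gives $E\psi(\Delta_1)\gtrsim\psi(b)$. This proves (5).

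*Step 2: a lower bound on $B_n^*$.* We show that

$$B_n^*\gtrsim\sum_k\sigma_k^2\Big\{\frac1b\log\Big(1+\frac n{K\sigma_k^2}\Big)+\frac bK\int_0^g\psi_{\sigma_k/\sqrt n}(y)\,dy\Big\}. \tag{13}$$

Fix an algorithm and an arm $k$. Condition on the other means, with maximum $M$, and let $t(x)=E(n_k\mid\mu_k=x)$. Define

$$f_k(x)=(M-x)_+t(x)+(x-M)_+\{n-t(x)\}.$$

Then $\sum_kf_k(\mu_k)\le2R_n(\pi;\mu)$.

Take $x'=x+d$ and $0<w\le1$, and put $u=d^2t(x)/(2\sigma_k^2)$. Apply the second inequality in (8) to the event that $k$ is pulled in a uniformly random round of $[n]$. This gives

$$t(x)+w\{n-t(x')\}\ge\frac{t(x)}2+\frac{wn}4e^{-u}\ge\frac{\sigma_k^2}{d^2}\log\Big(1+\frac{wnd^2}{4\sigma_k^2}\Big). \tag{14}$$

The last step uses $u+ye^{-u}\ge\log(1+y)$ for $u,y\ge0$.

Suppose $M\in I$. By Lemma 2(i),

$$\int f_k\phi\gtrsim b\int_0^1\Big[t(-y)+\frac{g^2}K\{n-t(M+g+gy)\}\Big]dy,$$

$$\int f_k\phi\gtrsim\frac bK\int_0^gy\,\{t(M-y)+n-t(M+y)\}\,dy.$$

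Apply (14) to the first line with $w=g^2/K$ and $d\asymp b$. Apply it to the second with $w=1$ and $d=2y$. Since $\Pr(M\in I)\gtrsim1$, summing over $k$ proves (13).

Now let $\alpha\ge C_0$, and put $\epsilon=\alpha\sqrt{V/n}$, $\nu=n/V$ and $z=L/\alpha^2$. Since $\epsilon\ge\sigma_k/\sqrt n$, (13) dominates $V$ times the second term of (5). Corollary 1 becomes

$$F_n(\alpha\sqrt{nV})\asymp B_n^*+\frac Vb\log(1+z\nu). \tag{15}$$

*Step 3: arm-dependent noise.* By (13), $B_n^*\gtrsim(V/b)\log(1+\nu/K)$. Concavity of the logarithm and (15) give $F_n(\alpha\sqrt{nV})/B_n^*\lesssim1+Kz$.

For the converse, take $n\ge\max(K^2L,\alpha^2)$ and $\sigma_k=g/K^2$ for $k<K$. Choose $\sigma_K$ so that $V=nz$. Then (15) is at least of order $nzg$.

Consider the algorithm that, after the initial pulls, always plays the arm with the largest first reward among arms $1,\dots,K-1$. By Lemma 2, its Bayes regret is at most

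$$KE(\Delta_1)+nE(X-M)_++2n\sum_{k<K}\sigma_k\lesssim ng/K.$$

So $F_n(\alpha\sqrt{nV})/B_n^*\gtrsim Kz$. This ratio is also at least 1.

Take $\alpha=C_0(KL)^{1/3}$. The upper bound and $W_n^*\asymp\sqrt{nV}$ give $P_n\lesssim(KL)^{1/3}$. In the example, every algorithm has either $W_n>\alpha\sqrt{nV}$ or $B_n/B_n^*\gtrsim Kz$. Hence $P_n\gtrsim(KL)^{1/3}$ there.

The two mild cases in Section 3.4 also follow from (15). If $\nu\ge K^2$, then $\log(1+z\nu)\le3\log(1+\nu/K)$. If half of the arms have $\sigma_k^2\ge V/(2K)$, then (13) gives $B_n^*\gtrsim(V/b)\log(1+\nu)$, so the ratio is $O(1+z)$.

*Step 4: arm-independent noise, upper bound.* For bounded $K$, part i) follows from Step 3 and $P_n\ge1$. So assume $K$ exceeds a large universal constant. Let $\sigma_k=\sigma$ and $\alpha=C_0(L/\log L)^{1/3}$. Then $z\ge1$ and $z\asymp\alpha\log L$. By (15), it suffices to show that $(V/b)\log(1+z\nu)\lesssim\alpha B_n^*$.

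If $\nu\ge L^{-1/4}$, this follows from (13), because

$$\frac{\log(1+z\nu)}{\log(1+\nu)}\le1+\frac{\log z}{\log(1+\nu)}\lesssim L^{1/4}\log L\lesssim\alpha.$$

If $\nu<L^{-1/4}$, then $(V/b)\log(1+z\nu)\le nzg$. It is then enough to prove $B_n^*\gtrsim ng\log L$. Consider an algorithm with $B_n\le ng\log L$, and put $\tau=\sum_kE(n_k\mid-1\le\mu_k\le0)$. By Lemma 2(iii),

$$\tau\lesssim E\sum_kn_k1_{\mu_k\le0}\le B_n/b+n\Pr(\mu^*\le b)\lesssim n(\log L)/L.$$

Let $p=L^{1/8}/K$ and $h=q(\log(1/p))$. With $t(\cdot)$ as in Step 2, the third inequality in (8) gives

$$t(x')/n\le t(x)\{2/n+(x'-x)^2/\sigma^2\}.$$

Average this over the other means and over independent standard normals $x$ and $x'$, conditioned on $x\in[-1,0]$ and $x'>h$. Here $E(x'-x)^2\lesssim L$. Multiply by $p$ and sum over $k$. The probability that the arm pulled in a uniformly random round has mean above $h$ is then at most a constant times

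$$p\tau(1/n+L/\sigma^2)\lesssim p+L^{1/8}\nu\log L.$$

This tends to zero as $K\to\infty$. On the other hand, $\Pr\{\mu^*\ge q(L)\}\gtrsim1$ and $q(L)-h\gtrsim g\log L$. Hence $B_n\gtrsim ng\log L$, as required.

*Step 5: arm-independent noise, lower bound.* Keep the same $\alpha$. Take $n\ge2KL$ and $V=K\sigma^2=nz\le nL$. Again (15) is at least of order $nzg$.

Let $K'=\lceil K/L^4\rceil$. After the initial pulls, sample each of the first $K'$ arms until it has $\lceil\sigma^2L^2\rceil$ rewards. Then commit to the one among them with the largest average. Sampling takes at most $K+2n/L$ rounds, so it costs $O(ng)$.

The expected largest estimation error is $O(b/L)=O(g)$. By Lemma 2(iv), applied with $j$ arms,

$$E\Big(\max_{k\le K}\mu_k-\max_{k\le K'}\mu_k\Big)\lesssim\sum_{j=K'+1}^K\frac1{j\sqrt{1+\log j}}\lesssim g\log L.$$

Thus $B_n^*\lesssim ng\log L$ and $F_n(\alpha\sqrt{nV})/B_n^*\gtrsim z/\log L\asymp\alpha$. As in Step 3, this gives $P_n\gtrsim\alpha$. ∎

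**Proof of Theorem 4.**

In the proof of Theorem 1, shift the vector mean of arm $k$ by $d\mathbf 1_m$. The divergence per pull is again $d^2/(2\sigma_k^2)$. The proof of Theorem 2 uses two facts about $\pi$: its run is independent of the guard's, and its scalar errors are martingale differences with conditional variances $\sigma^2_{a_s}$. Both hold given the realized vectors. Corollary 1 follows as before.

Take $\alpha=C_0(n/K)^{1/3}$ and $\epsilon=\alpha\sqrt{V/n}$. The initial pulls give $B_n^*\ge KE(\Delta_1)$, and $\psi(x)\le x/\epsilon^2$. Hence

$$F_n(n\epsilon)/B_n^*\lesssim1+V/(K\epsilon^2)=1+n/(K\alpha^2),$$

so $P_n\lesssim(n/K)^{1/3}$.

For the converse, put $\sigma_0=\epsilon/b$ and

$$\mathbf v=\sigma_0\mathbf 1_m+\lambda(1,-1,0,\dots,0)^T,\qquad \boldsymbol\Sigma_0=\mathbf v\mathbf v^T+\lambda^{-2}\mathbf I_m.$$

Write $\boldsymbol\delta_k=\zeta_k\mathbf v+\lambda^{-1}\boldsymbol\zeta_k'$, with independent standard normal $\zeta_k$ and $\boldsymbol\zeta_k'$. As $\lambda\to\infty$, $\mu_k\to\beta+\sigma_0\zeta_k$ in mean square. The difference between the first two coordinates of the first reward of arm $k$, divided by $2\lambda$, converges in mean square to $\zeta_k$.

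Committing to the arm with the largest difference therefore has vanishing Bayes regret after the initial pulls. For large $\lambda$, we get $B_n^*\lesssim K\sigma_0b=K\epsilon$. Meanwhile, Theorem 1 and (5) give $F_n(n\epsilon)\gtrsim V/\epsilon$. Every algorithm thus has either $W_n>\alpha\sqrt{nV}$ or $B_n/B_n^*\gtrsim n/(K\alpha^2)$. Hence $P_n\gtrsim(n/K)^{1/3}$. ∎
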